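# Seedless decoupling of quantum sources in the Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoupler is a unitary that makes part of a quantum system maximally mixed and independent of an adversary. Like a randomness extractor, it needs a seed when there is only one source. For classical sources, Arnon-Friedman, Portmann and Scholz showed that the seed can be replaced by a second weak source, provided that the sources and the adversary form a quantum Markov chain. We ask what happens when the sources themselves are quantum.

Consider two sources with $n$ qubits in total and given lower bounds $k_1,k_2$, possibly negative, on their conditional min-entropies. Suppose that each has at least $\Lambda=O(\log^3(n/\varepsilon))$ qubits. We construct one fixed unitary that decouples $(n+k_1+k_2)/2-\Lambda$ qubits, with error $\varepsilon$, from every such Markov state. This is optimal up to the additive term. In contrast to the classical case, one source may come with no entropy guarantee at all. The unitary is a polynomial-size circuit without ancillas, constructible in polynomial time from one prime of $O(\Lambda)$ bits. As a consequence we obtain an efficient universal entangler, which maps every pure product state of two $N$-qubit registers to a state with $N-O(\log^3N)$ bits of entanglement entropy.

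## 1 Introduction

No fixed function turns every source of high min-entropy into a fair bit. One can either supply a uniform seed or use several independent sources. In the second approach, the sources must stay independent from the adversary's point of view. Arnon-Friedman, Portmann and Scholz [APS16] formalised this as the *Markov model*: classical sources $X_1,X_2$ and quantum side information $C$ satisfy $I(X_1:X_2|C)=0$. They proved that every multi-source extractor is secure in this model, with weaker parameters.

Their motivation from randomness amplification begins one step earlier, with two *quantum* devices that form a Markov chain $A_1\leftrightarrow C\leftrightarrow A_2$. Each device is measured separately, and the extractor only sees the outcomes. One could instead process the two quantum systems jointly.

The quantum analogue of extraction is *decoupling*. One applies a unitary to an $n$-qubit source $A$ and keeps $m$ qubits, which should be maximally mixed and independent of $C$. If $H_{\min}(A|C)\ge k$, a random unitary achieves $m\approx(n+k)/2$ [DBWR14]. The choice of unitary is the seed, and it is necessary: a fixed $U$ fails on $U^\dagger(|0\rangle\langle0|\otimes 2^{1-n}\mathbb 1)U$, which has min-entropy $n-1$. This leads to our question:

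*Can the Markov condition between two quantum sources replace the seed, and at what cost in entropy?*

As in [BFW14], the procedure is a unitary on the sources alone. It gets no qubits in a known state and no intermediate measurements, since either would provide a seed for free.

### 1.1 Results and contributions

A $(k_1,k_2,\varepsilon)$ *two-source decoupler* is a single unitary that works, with error $\varepsilon$, for all Markov states with $H_{\min}(A_i|C)\ge k_i$. Formal definitions are in Section 3. Our main result is that the seed can be removed at polylogarithmic cost.

**Theorem 1.** *There is a constant $c$ such that the following holds. Let $n=n_1+n_2$, $0<\varepsilon\le1/2$ and $\Lambda=\lceil c\log n\,\log^2(n/\varepsilon)\rceil$, and assume $n_1,n_2\ge\Lambda$. For all integers $k_i\in[-n_i,n_i]$ and every integer $m$ with*
$$1\le m\le\frac{n+k_1+k_2}{2}-\Lambda,$$
*there is a $(k_1,k_2,\varepsilon)$ two-source decoupler in the Markov model, for sources of $n_1$ and $n_2$ qubits, with $m$ output qubits.*

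*It is given exactly by a Clifford+$T$ circuit of size $\mathrm{poly}(n)$ on the $n$ source qubits. The circuit can be computed in time $\mathrm{poly}(n)$ from the parameters and any prime of a prescribed length $O(\Lambda)$.*

No decoupler with these parameters has more than $(n+k_1+k_2+1)/2$ output qubits (Lemma 6). Two cases of the theorem have no classical counterpart.

* For $k_2=-n_2$, the entropy condition on $A_2$ is empty. Thus polylogarithmically many qubits in an *arbitrary* state can serve as the seed for $A_1$, as long as the Markov condition holds. The adversary may have prepared them, or be maximally entangled with them.
* For $k_1=k_2=0$, both sources may be pure states chosen by the adversary, and almost half of the qubits still come out maximally mixed. This gives the universal entangler of Section 7.

Theorem 1 follows from a general reduction, which applies to any number of sources.

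**Theorem 2.** *For every $d\ge1$ there is an integer $a=O(d)$ with the following property. Take $l\ge2$ seeded decouplers of seed length $d$, the $i$-th being a $(k_i,\varepsilon_i)$ decoupler from $n_i$ to $m_i$ qubits. Then there is a*
$$\Big(k_1+a,\;k_2+a,\;k_3,\dots,k_l,\;2\sum_i\varepsilon_i\Big)$$
*$l$-source decoupler in the Markov model, for sources of $n_1+a,\,n_2+a,\,n_3,\dots,n_l$ qubits, with $\sum_i m_i$ output qubits.*

The error only doubles. In particular, it acquires no factor that depends on the output length.

### 1.2 Related work

Multi-source extraction against quantum adversaries was studied in [KK12, CLW14, APS16], and for causally independent processes in [SFR25]. Classical constructions have also continued to improve; see, e.g., [Li26]. In these works the extractor receives classical strings that must already contain entropy. Measuring our sources in fixed local bases and applying any such extractor fails whenever $k_1,k_2\le0$, because the sources may be basis states.

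Extractors for a single quantum source were studied in [BFW14, BFSS14], with a uniform classical seed. Decoupling theorems likewise average over Haar-random unitaries or designs. This includes the recent tight bounds of [BCY26, RT26]. Such an average gives a good unitary for each state, whereas we need one unitary for all Markov states.

The closest seedless results concern product states without side information. Chen et al. [CDJ+08] determined the dimensions in which there is a *universal entangler*, a unitary that entangles every pure product state. Random unitaries are known to entangle all product states almost maximally; see the discussion in [KCZ13]. That paper constructs bosonic examples and describes explicit constructions for distinguishable systems of general dimension as open. Adamczak [Ada17] obtained uncertainty relations over product states for random unitaries and connected them to data hiding. We know of no earlier efficient construction with these guarantees, and of no earlier seedless result for quantum sources that may be entangled with the adversary.

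### 1.3 Proof outline and techniques

The proof has three steps.

1. We construct a projective measurement on two small registers whose $2^d$ outcomes each have probability at most $2\cdot2^{-d}$ on *every* product state (Lemma 8). A Bell measurement selects one of many mutually unbiased bases, and the rest of both registers is measured in that basis. An uncertainty argument, of the kind used in [DFSS08, FHS13], gives two strings of entropy rate just below $1/2$. This is within reach of Bourgain's extractor [Bou05].
2. The outcome coherently controls a seeded decoupler on each source. Using a two-source extractor to produce a seed is a standard classical technique; see [APS16, Appendix D]. Here, however, the measurement swaps entanglement between the sources, and the outcome need not be independent of them. We show that the pointwise bound from the first step is nevertheless enough (Lemmas 9 and 10).
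3. We supply a seeded decoupler with a short seed and an ancilla-free circuit. This auxiliary construction combines Trevisan's extractor [DPVR12] with superdense coding. It is related to the use of small-bias sets for randomising quantum states [AS04].

**Organisation of the paper.** Sections 2 and 3 contain notation and definitions. Section 4 proves Theorem 2, and Section 5 extends it to further sources. Section 6 proves Theorem 1, Section 7 treats unentangled inputs, and Section 8 lists open questions. The impossibility results and the circuit are in the appendices.

## 2 Preliminaries

All systems are finite-dimensional and logarithms are in base 2. We write $|A|$ for the number of qubits of $A$ and $\pi_A$ for the maximally mixed state. The conditional min-entropy is defined by
$$2^{-H_{\min}(A|C)_\rho}=\min\{\operatorname{Tr}\sigma_C:\ \rho_{AC}\le\mathbb 1_A\otimes\sigma_C\}.$$
We use the shifted quantity $\kappa(A|C)=|A|+H_{\min}(A|C)$, which lies in $[0,2|A|]$ and is invariant under unitaries on $A$. Reading $\mathbb 1_{RB}\otimes\sigma_C$ as $\mathbb 1_B\otimes(\mathbb 1_R\otimes\sigma_C)$ gives
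$$\kappa(B|RC)\ge\kappa(RB|C)-2|R|.\tag{1}$$

The decoupling error is
$$D(Y|C)_\rho=\tfrac12\|\rho_{YC}-\pi_Y\otimes\rho_C\|_1 .$$
It does not increase under channels on $C$, or when qubits of $Y$ are discarded. It changes by at most $2\delta$ if $\rho$ moves by $\delta$ in trace distance. By the triangle inequality,
$$D(Y_1Y_2|C)\le D(Y_1|C)+D(Y_2|Y_1C).\tag{2}$$

For $u=(u',u'')\in\mathbb F_2^{2N}$, let $W_u=\mathsf X^{u'}\mathsf Z^{u''}$ be the corresponding $N$-qubit Pauli operator. Then $W_uW_v=(-1)^{[u,v]}W_vW_u$ for a nondegenerate bilinear form $[\cdot,\cdot]$. Conjugating $\rho_{AC}$ by a uniformly random Pauli operator on $A$ gives $\pi_A\otimes\rho_C$.

## 3 Multi-source decouplers

We use the model of [APS16] with quantum sources.

**Definition 3 (Markov model).** A state $\rho_{A_1\cdots A_lC}$ is in the Markov model if $I(A_i:A_{\bar i}|C)=0$ for all $i$, where $A_{\bar i}$ denotes all sources other than $A_i$.

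By [HJPW04] for $l=2$, and [APS16, Appendix A] for general $l$, such a state has the form
$$\rho=\bigoplus_h p(h)\,\rho^h_{A_1C_1^h}\otimes\dots\otimes\rho^h_{A_lC_l^h},\qquad \mathcal H_C=\bigoplus_h\mathcal H_{C_1^h}\otimes\dots\otimes\mathcal H_{C_l^h}.\tag{3}$$
Both results are stated there for quantum $A_i$.

**Definition 4 (Seeded decoupler).** A $(k,\varepsilon)$ seeded decoupler is a family of unitaries $\{U_s\}_{s\in\{0,1\}^d}$ on $A$, with a fixed set $Y$ of output qubits, such that $\mathbb E_s\,D(Y|C)_{U_s\rho U_s^\dagger}\le\varepsilon$ whenever $H_{\min}(A|C)_\rho\ge k$. Here $s$ is uniform.

**Definition 5 (Multi-source decoupler).** A $(k_1,\dots,k_l,\varepsilon)$ $l$-source decoupler in the Markov model is a unitary $U$ on $A_1\cdots A_l$, with a fixed set $Y$ of output qubits, such that $D(Y|C)_{U\rho U^\dagger}\le\varepsilon$ for every state in the Markov model with $H_{\min}(A_i|C)\ge k_i$ for all $i$.

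The following limitations are proved in Appendix A.

**Lemma 6.** *Let $U$ be a $(k_1,k_2,\varepsilon)$ two-source decoupler from $n=n_1+n_2$ to $m\ge1$ qubits, with $\varepsilon<1$ and integers $k_i\in[-n_i,n_i]$.*

1. *We have $2m\le n+k_1+k_2+\log\frac1{1-\varepsilon}$.*
2. *If $k_1,k_2\le0$, then $\min(n_1,n_2)\ge2\log(1/\varepsilon)-4$.*
3. *If $U$ is a Clifford unitary and $k_i\le n_i-1$ for both $i$, then $\varepsilon\ge1/2$.*

So the rate in Theorem 1 is optimal, and some lower bound on the source sizes is needed. Moreover, Clifford unitaries, which suffice for seeded decoupling, cannot work here.

## 4 Removing the seed in the quantum Markov model

### 4.1 A measurement that is flat on product states

We use Bourgain's extractor in its multi-bit form.

**Lemma 7 ([Bou05]; see [Rao07]).** *There is a constant $\gamma\in(0,1/2)$ such that the following holds for all integers $r\ge1/\gamma$ and $d\le\gamma r$ and every prime $p\in(2^r,2^{r+1})$. Let*
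$$f(x,y)=\big((xy+x^2y^2)\bmod p\big)\bmod 2^d .$$
*If $X,Y$ are independent $r$-bit integers of min-entropy at least $(1/2-\gamma)r$, then $f(X,Y)$ is within statistical distance $2^{-\gamma r}$ of uniform.*

**Lemma 8.** *For every $d\ge1$ there is a projective measurement $\{P_s\}_{s\in\{0,1\}^d}$ on two registers $G_1,G_2$ of $a=O(d)$ qubits each, such that for all $s$ and all positive semidefinite $\sigma_1,\sigma_2$,*
$$\operatorname{Tr}[P_s(\sigma_1\otimes\sigma_2)]\le2^{1-d}\operatorname{Tr}\sigma_1\operatorname{Tr}\sigma_2 .\tag{4}$$

*Proof.* Set
$$t=d+3,\qquad q=2^t,\qquad r=\lceil(4t+6)/\gamma\rceil,\qquad \eta=2^{-\gamma r},\qquad K=2^{(1/2-\gamma)r},$$
so that $\eta\le q^{-4}/64$. Let $a=t+r$, and split $G_i$ into $G_i'$ of $t$ qubits and $G_i''$ of $r$ qubits.

On $G_1'G_2'$ take the Bell basis $|\Phi_u\rangle=q^{-1/2}\sum_jW_u|j\rangle\otimes|j\rangle$, indexed by the $q^2$ strings $u\in\mathbb F_2^{2t}$. Since $r\ge2t$, there are $q^2$ mutually unbiased orthonormal bases $\{|e_{u,x}\rangle\}_{x\in\{0,1\}^r}$ on $r$ qubits [WF89]. That is, $|\langle e_{u,x}|e_{u',x'}\rangle|=2^{-r/2}$ for $u\ne u'$. An explicit choice is given in Appendix B. The vectors
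$$|\Phi_u\rangle_{G_1'G_2'}\otimes|e_{u,x}\rangle_{G_1''}\otimes|e_{u,y}\rangle_{G_2''}\tag{5}$$
form an orthonormal basis of $G_1G_2$. Let $P_s$ project onto those with $f(x,y)=s$.

By linearity it suffices to prove (4) for pure states $|\phi\rangle$ on $G_1$ and $|\psi\rangle$ on $G_2$. Define vectors in $\mathbb C^q$ by
$$\phi_{u,x}=(W_u^\dagger\otimes\langle e_{u,x}|)|\phi\rangle,\qquad\psi_{u,y}=(\mathbb 1\otimes\langle e_{u,y}|)|\psi\rangle .$$
For each $u$, the functions $\alpha_u(x)=\|\phi_{u,x}\|^2$ and $\beta_u(y)=\|\psi_{u,y}\|^2$ are probability distributions. A measurement in the basis (5) has outcome probabilities
$$\Pr[u,x,y]=\frac1q\Big|\sum_j\phi_{u,x}(j)\,\psi_{u,y}(j)\Big|^2\le\frac{\alpha_u(x)\beta_u(y)}q .\tag{6}$$

*Heavy outcomes.* Let $\mathcal A=\{(u,x):\alpha_u(x)>1/K\}$ and $\mathcal B=\{(u,y):\beta_u(y)>1/K\}$. Each set has at most $q^2K$ elements. The operator $\sum_{(u,x)\in\mathcal A}|e_{u,x}\rangle\langle e_{u,x}|$ has the same norm as the Gram matrix of these vectors. Bounding the row sums of that matrix gives
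$$\sum_{(u,x)\in\mathcal A}\alpha_u(x)\le1+q^2K2^{-r/2}=1+q^2\eta\le2 .$$
By (6), the event $(u,x)\in\mathcal A$ has probability at most $2/q$. The same holds for $(u,y)\in\mathcal B$. Call an outcome *light* if neither event occurs.

*Light outcomes.* Fix $s$ and put $\chi(x,y)=\mathbf 1[f(x,y)=s]-2^{-d}$. Call $g:\{0,1\}^r\to\mathbb C$ *spread* if $\|g\|_1\le1$ and $\|g\|_\infty\le1/K$. We claim that spread functions $g,g'$ satisfy
$$\Big|\sum_{x,y}g(x)g'(y)\chi(x,y)\Big|\le256\,\eta .\tag{7}$$

For spread probability distributions, Lemma 7 gives the bound $\eta$. Let $\upsilon$ be the uniform distribution, and let $g\ge0$ be spread. Then $\mu=g/2+(1-\|g\|_1/2)\upsilon$ is a spread distribution, because $2^r\ge2K$, and $g=2\mu-(2-\|g\|_1)\upsilon$. A complex spread function splits into four nonnegative spread parts. It is therefore a linear combination of spread distributions whose coefficients have total modulus at most 16. This proves (7).

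Expanding the square in (6) gives
$$\sum_{\text{light}}\Pr[u,x,y]\,\chi(x,y)=\frac1q\sum_{u,j,j'}\ \sum_{x,y}g_{ujj'}(x)\,g'_{ujj'}(y)\,\chi(x,y),$$
where
$$g_{ujj'}(x)=\phi_{u,x}(j)\overline{\phi_{u,x}(j')}\,\mathbf 1[(u,x)\notin\mathcal A]$$
and $g'_{ujj'}$ is defined in the same way from $\psi$ and $\mathcal B$. These functions are spread, since $|\phi_{u,x}(j)\phi_{u,x}(j')|\le\alpha_u(x)$, and likewise for $\psi$. There are $q^4$ triples $(u,j,j')$. By (7), the sum has modulus at most $256q^3\eta\le4/q$.

The other outcomes contribute at most $4/q$, as $|\chi|\le1$. Hence
$$\big|\Pr[f(x,y)=s]-2^{-d}\big|\le8/q=2^{-d}.\qquad\square$$

### 4.2 Product quantum side information

Write $A_i=G_iB_i$, where $G_1,G_2$ are the registers of Lemma 8 and $G_i$ is trivial for $i>2$. For each $i$ and each $s\in\{0,1\}^d$, let $\mathcal N_s^i$ be a channel from $B_i$ to $Y_i$. Define a channel with output $Y=Y_1\cdots Y_l$ by
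$$\mathcal N(\rho)=\sum_s\operatorname{Tr}_{G_1G_2}\big[P_s\,(\mathcal N_s^1\otimes\dots\otimes\mathcal N_s^l)(\rho)\big].$$

Suppose that $\mathcal N_s^i$ applies a unitary $U_s^i$ and keeps the qubits $Y_i$. Then $\mathcal N$ applies the unitary
$$U=\sum_sP_s\otimes U_s^1\otimes\dots\otimes U_s^l\tag{8}$$
and keeps $Y$. Indeed, the cross terms $s\ne s'$ vanish when $G_1G_2$ is traced out.

We compare $\mathcal N$ with the use of a perfect seed on a single source, with $G_i$ handed to the adversary. The error in that situation is
$$e_i(\rho)=\mathbb E_s\,D(Y_i|G_iC)_{\mathcal N_s^i(\rho)} .$$

**Lemma 9.** *If $\rho=\bigotimes_i\rho_{A_iC_i}$ and $C=C_1\cdots C_l$, then*
$$D(Y|C)_{\mathcal N(\rho)}\le2\sum_ie_i(\rho).\tag{9}$$

*Proof.* On $G_iY_iC_i$ define the states $\omega_s^i=\mathcal N_s^i(\rho_{A_iC_i})$ and $\tau^i=\pi_{Y_i}\otimes\rho_{G_iC_i}$. Since $\rho$ is a product, $e_i(\rho)=\frac12\mathbb E_s\|\omega_s^i-\tau^i\|_1$.

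As $\sum_sP_s=\mathbb 1$, the ideal state is $\pi_Y\otimes\rho_C=\sum_s\operatorname{Tr}_{G_1G_2}[P_s\bigotimes_i\tau^i]$. Telescoping gives
$$\mathcal N(\rho)-\pi_Y\otimes\rho_C=\sum_{i,s}\operatorname{Tr}_{G_1G_2}\Big[P_s\Big(\bigotimes_{j<i}\tau^j\otimes(\omega_s^i-\tau^i)\otimes\bigotimes_{j>i}\omega_s^j\Big)\Big].$$

Split $\omega_s^i-\tau^i=\Omega_+-\Omega_-$ into its positive and negative parts. With $\Omega_\pm$ in place of the difference, the operator in the large round brackets is a tensor product of positive operators. In particular, its marginal on $G_1G_2$ is a product. The resulting summand is positive, and by (4) its trace is at most $2^{1-d}\operatorname{Tr}\Omega_\pm$.

The summand $(i,s)$ therefore has trace norm at most $2^{1-d}\|\omega_s^i-\tau^i\|_1$. Summing over $s$ and $i$ proves (9). $\square$

### 4.3 Extending to the Markov model

**Lemma 10.** *Inequality (9) holds for every state in the Markov model.*

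*Proof.* Let $\rho^h$ be the product state in block $h$ of (3). The channels act only on the sources, so all operators in (9) are block diagonal in $h$. The trace norm is additive over blocks. Hence
$$D(Y|C)_{\mathcal N(\rho)}=\sum_hp(h)\,D(Y|C)_{\mathcal N(\rho^h)},\qquad e_i(\rho)=\sum_hp(h)\,e_i(\rho^h).$$
Apply Lemma 9 to each block. $\square$

Lemma 9 has no entropy hypothesis, so no blocks need to be discarded and this step costs no entropy.

*Proof of Theorem 2.* Use (8) with the given seeded decouplers. For $i=1,2$, inequality (1) gives
$$H_{\min}(B_i|G_iC)\ge H_{\min}(A_i|C)-a\ge k_i .$$
For $i>2$ the bound $H_{\min}(B_i|G_iC)\ge k_i$ holds by assumption. Thus $e_i(\rho)\le\varepsilon_i$ for all $i$, and Lemma 10 completes the proof. $\square$

## 5 Extending the set of sources

The two extensions in [APS16, Section 5], to smoothed entropies and to processed side information, have short analogues here.

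**Lemma 11.** *Let $U$ be a decoupler from Theorem 2, with error bound $\varepsilon=2\sum_i\varepsilon_i$, and let $\rho$ be in the Markov model. Suppose that each $\rho_{A_iC}$ is within trace distance $\delta_i$ of a normalised state that meets the $i$-th entropy requirement. Then $U$ has error at most $\varepsilon+4\sum_i\delta_i$ on $\rho$, and on every state obtained from $\rho$ by a channel on $C$.*

*Proof.* The quantity $e_i$ depends only on $\rho_{A_iC}$, so $e_i(\rho)\le\varepsilon_i+2\delta_i$. Apply Lemma 10. A channel on $C$ commutes with $U$ and does not increase $D$. $\square$

The nearby states need not be marginals of a common Markov state.

## 6 Explicit construction

Theorem 2 loses entropy in proportion to the seed length, so the long seeds of unitary 2-designs are unsuitable. In this section we build a seeded decoupler that fits our purpose.

### 6.1 A linear extractor

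**Lemma 12 (from [DPVR12]).** *For $1\le\ell\le M$ and $0<\delta\le1/2$, there are linear maps $L_s:\mathbb F_2^M\to\mathbb F_2^\ell$ with seed length $O(\log^2(M/\delta))$, and a positive integer $\Delta=O(\log(M/\delta))$, such that*
$$\mathbb E_s\,D(L_sX|E)\le\delta$$
*for every classical-quantum state with $H_{\min}(X|E)\ge2\ell+\Delta$. Each entry of $L_s$ has the form $\operatorname{tr}(\lambda\zeta^j)$ with $j<M$. Here $\zeta,\lambda\in\mathbb F_{2^w}$ are read from fixed positions of $s$, $w=O(\log(M/\delta))$, and $\operatorname{tr}$ is the field trace.*

*Proof.* Theorem 4.6 of [DPVR12] takes a strong one-bit $(k,\delta')$ extractor with seed length $t$ and a weak $(t,2)$-design of $\ell$ sets. It states that running the extractor on the $\ell$ corresponding substrings of the seed gives a quantum-proof strong $(k+2\ell+\log(1/\delta'),\,3\ell\sqrt{\delta'})$ extractor. Such designs exist on $O(t^2)$ points and can be found in polynomial time [RRV02].

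Use the linear one-bit function $x\mapsto\operatorname{tr}(\lambda\sum_{j<M}x_j\zeta^j)$ with seed $(\zeta,\lambda)$, as in [AGHP92]. Distinct inputs collide with probability at most $\frac12(1+M2^{-w})$. By the leftover hash lemma, its error at min-entropy $k$ is at most $\frac12(2^{1-k}+M2^{-w})^{1/2}$. This is at most $\delta'=(\delta/3\ell)^2$ for suitable $k,w=O(\log(M/\delta))$. For use in Appendix B, we take $w$ to be twice a power of 3. $\square$

### 6.2 One round of seeded decoupling

Let $R$ be a register of $b$ qubits and $B$ another register. For a single-qubit Pauli operator $P\in\{\mathsf X_j,\mathsf Z_j\}$ on $R$ and a Pauli operator $W$ on $B$, define the controlled gate
$$\Gamma(P,W)=\tfrac12(\mathbb 1+P)\otimes\mathbb 1+\tfrac12(\mathbb 1-P)\otimes W .$$
Write a linear map $L:\mathbb F_2^{2|B|}\to\mathbb F_2^{2b}$ as
$$Lu=([v_1,u],\dots,[v_b,u],[v_1',u],\dots,[v_b',u]).$$
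Let $V_L$ be the unitary that applies $\Gamma(\mathsf Z_j,W_{v_j})$ for $j=1,\dots,b$, and then $\Gamma(\mathsf X_j,W_{v'_j})$ for $j=1,\dots,b$.

**Lemma 13.** *Take $L_s$ from Lemma 12 with $M=2|B|$ and $\ell=2b$. If $\kappa(B|RE)_\rho\ge4b+\Delta$, then*
$$\mathbb E_s\,D(R|E)_{V_{L_s}\rho V_{L_s}^\dagger}\le2\delta .$$

*Proof.* Define $\theta(v)\in\mathbb F_2$ by $W_v^\dagger=(-1)^{\theta(v)}W_v$. Conjugation by $\Gamma(P,W_v)$ acts as follows:

* it maps $\mathbb 1\otimes W_u$ to $P^{[v,u]}\otimes W_u$;
* it fixes every Pauli operator on $R$ that commutes with $P$;
* it maps a Pauli operator $Q$ on $R$ that anticommutes with $P$ to $QP^{\theta(v)}\otimes W_v$.

Following $W_u$ through the gates, we find that $V_L(\mathbb 1\otimes W_u)V_L^\dagger$ equals $\mathsf X^x\mathsf Z^z\otimes W_{\tilde u}$ up to a phase, for some $\tilde u$. The exponents are
$$z_j=[v_j,u],\qquad x_j=[v_j',u]+\theta(v_j')z_j+\sum_{i<j}[v_j',v_i']z_i .$$
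Thus $(x,z)$ is an invertible function of $Lu$. We may write the factor on $R$ as $Q_{Lu}$, where $y\mapsto Q_y$ enumerates the $4^b$ Pauli operators on $R$.

For the analysis, encode a uniform string $X$ into $B$ by superdense coding:
$$\xi_{XRBE}=4^{-|B|}\sum_u|u\rangle\langle u|\otimes W_u\rho W_u^\dagger .$$
If $\rho\le\mathbb 1_B\otimes\sigma_{RE}$, then $\xi\le\mathbb 1_X\otimes4^{-|B|}\mathbb 1_B\otimes\sigma_{RE}$. Hence $H_{\min}(X|RBE)_\xi\ge\kappa(B|RE)_\rho$. By Lemma 12, the numbers $\delta_s=D(L_sX|RBE)_\xi$ have mean at most $\delta$.

Fix $s$ and let $\omega=\operatorname{Tr}_B[V_{L_s}\rho V_{L_s}^\dagger]$. If $L_s$ is not onto, then $\delta_s\ge1/2$, so $D(R|E)_\omega\le2\delta_s$.

If $L_s$ is onto, apply $V_{L_s}$ to the side information in $\xi$ and discard $B$. The joint state of $L_sX$ and $RE$ becomes
$$4^{-b}\sum_y|y\rangle\langle y|\otimes Q_y\omega Q_y^\dagger ,$$
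whose marginal on $RE$ is $\pi_R\otimes\omega_E$. Therefore
$$\delta_s\ge4^{-b}\sum_y\tfrac12\|Q_y\omega Q_y^\dagger-\pi_R\otimes\omega_E\|_1=D(R|E)_\omega .$$
Averaging over $s$ proves the lemma. $\square$

### 6.3 Reaching the optimal rate

**Lemma 14.** *For integers $N\ge2$ and $k\le N$, and $0<\varepsilon\le1/2$, there is a $(k,\varepsilon)$ seeded decoupler on $N$ qubits with seed length $O(\log N\log^2(N/\varepsilon))$ and at least $(N+k)/2-O(\log(N/\varepsilon))$ output qubits. Each of its unitaries is a product of unitaries $V_{L_s}$.*

*Proof.* Let $\delta=\varepsilon/(2N)$, and choose $\Delta$ so that Lemma 12 holds for all $M\le2N$. We proceed in rounds with independent seeds.

Suppose that the earlier rounds have produced an output $Y'$ of $m'$ qubits. Put
$$\kappa'=N+k-2m',\qquad b=\lfloor(\kappa'-\Delta)/6\rfloor .$$
If $b<1$, stop. Otherwise let $R$ consist of $b$ of the remaining qubits, and let $B$ be the rest. Since $6b\le\kappa'\le2(N-m')$, this is possible, and $|B|\ge b$. Apply $V_{L_s}$ to $RB$ and add $R$ to the output.

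For fixed earlier seeds, the earlier rounds form a unitary on the source. So (1) gives
$$\kappa(B|RY'C)\ge\kappa'-2b\ge4b+\Delta .$$
By Lemma 13, the mean of $D(R|Y'C)$ after the round is at most $2\delta$. Later rounds act only on $B$ and leave this quantity unchanged. There are at most $N$ rounds, so by (2) the total error is at most $\varepsilon$.

Every round has $b\ge(\kappa'-\Delta)/12$. Thus $\kappa'-\Delta$ decreases geometrically, and there are in fact $O(\log N)$ rounds. This gives the seed length. At the end $\kappa'<\Delta+6$, which gives the output length. $\square$

*Proof of Theorem 1.* Choose $d=O(\log n\log^2(n/\varepsilon))$ to bound the seed length in Lemma 14 for error $\varepsilon/4$ and all $N\le n$. Shorter seeds are padded. Let $a=O(d)$ be as in Theorem 2. For large enough $c$ we have $n_i\ge a+2$.

Apply Lemma 14 with $N=n_i-a$ and $k=k_i-a$, for $i=1,2$. Theorem 2 then gives a $(k_1,k_2,\varepsilon)$ two-source decoupler whose number of output qubits is at least
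$$\frac{n+k_1+k_2}2-2a-O(\log(n/\varepsilon))\ge\frac{n+k_1+k_2}2-\Lambda ,$$
again for large enough $c$. Discard any surplus. The circuit is constructed in Appendix B. $\square$

## 7 Universal entanglers and randomness from independence

Even without an adversary, Theorem 1 gives an efficient form of the object whose existence was shown in [CDJ+08], with nearly maximal entanglement.

**Corollary 15.** *For all large $N$, there is a circuit as in Theorem 1 on two $N$-qubit registers that maps every pure product state to a state with entanglement entropy at least $N-O(\log^3N)$ between the registers.*

*Proof.* Take $k_1=k_2=0$, $\varepsilon=1/N$ and $m=N-\Lambda$. Append swaps that move $Y$ into the first register. For a pure product input, the state of $Y$ is $1/N$-close to maximally mixed. The Fannes–Audenaert inequality gives $H(Y)\ge m-2$ for its von Neumann entropy. The first register has $\Lambda$ further qubits, so by the Araki–Lieb inequality its entropy is at least $N-2\Lambda-2$. $\square$

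If only classical output is wanted, the rate can be doubled on unentangled inputs.

**Corollary 16.** *Let $n_1,n_2,\varepsilon,\Lambda$ be as in Theorem 1, with $c$ large enough. There is a circuit as in Theorem 1, with $n-\Lambda$ designated qubits, such that for every separable input $\rho_{A_1A_2}$, measuring these qubits at the end gives a string that is $\varepsilon$-close to uniform.*

*Proof.* By convexity we may assume a product input. We use Lemma 9 with trivial $C$, so the only side information in $e_i$ is the $a$-qubit register $G_i$.

Run the rounds of Lemma 14 on $B_i$, with $N=n_i-a$ and error $\varepsilon/4$, making two changes. Measure $R$ at the end of each round, and set $\kappa'=N-m'-a$.

The earlier output $Y'$ is now classical. For fixed earlier seeds, the state of $RBG_iY'$ is therefore at most $\mathbb 1_{RB}\otimes\mathbb 1_{G_i}\otimes\rho_{Y'}$. Hence $H_{\min}(RB|G_iY')\ge-a$, that is, $\kappa(RB|G_iY')\ge\kappa'$. By (1), Lemma 13 applies as before. Measuring $R$ does not increase the error, so $e_i\le\varepsilon/4$.

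Each round lowers $\kappa'$ by $b\ge(\kappa'-\Delta)/12$. The number of rounds is thus $O(\log n)$ whatever $a$ is, and we may fix $d$ first and $a$ afterwards. Fewer than $a+\Delta+6$ qubits of $B_i$ remain unmeasured. So all but $O(d)$ of the $n$ qubits are output, with error at most $\varepsilon$ by Lemma 9.

No later round touches a measured qubit. All measurements can therefore be postponed until after the unitary (8). $\square$

## 8 Conclusions and open questions

For quantum sources of at least polylogarithmic size, the Markov condition replaces the seed of the decoupling theorem at no cost in rate, and does so efficiently. The entropy that classical extractors need from the second source is supplied here by the uncertainty principle. Three questions remain.

1. Our circuit depends on $k_1$ and $k_2$ separately. Is there an efficient one that needs only a bound on $H_{\min}(A_1A_2|C)$?
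2. Can the loss and the minimal source size $\Lambda$ be reduced to $O(\log(1/\varepsilon))$? For the source size, this would match Lemma 6.
3. Which approximate versions of the Markov condition suffice when the sources are quantum?

## Appendix A: Proof of Lemma 6

*Part 1.* If $k_i\ge0$, make $k_i$ qubits of $A_i$ maximally mixed. If $k_i<0$, maximally entangle $-k_i$ of its qubits with $C$. Set all other qubits to $|0\rangle$. This state is in the Markov model and has $H_{\min}(A_i|C)=k_i$.

Let $k^\pm=\sum_i\max(\pm k_i,0)$. The global state has rank $2^{k^+}$, so the output state on $YC$ has rank at most $2^{k^++n-m}$. The ideal state has $2^{m+k^-}$ equal nonzero eigenvalues. Projecting onto the support of the output state gives $\varepsilon\ge1-2^{n+k_1+k_2-2m}$.

*Part 2.* Let $O=U^\dagger\mathsf ZU$, where $\mathsf Z$ acts on one output qubit. Every admissible input satisfies $|\operatorname{Tr}[O\rho]|\le2\varepsilon$. When $k_1,k_2\le0$, all pure product states are admissible. So the Hermitian operator $\langle\psi|O|\psi\rangle$ on $A_1$ has norm at most $2\varepsilon$ for every unit vector $\psi$ of $A_2$.

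By polarisation, the blocks $O_{ij}=\langle i|O|j\rangle$ with respect to an orthonormal basis of $A_2$ have norm at most $4\varepsilon$. Since $O^2=\mathbb 1$, we have $\sum_jO_{1j}O_{j1}=\mathbb 1$. Hence $1\le16\varepsilon^22^{n_2}$. The same argument applies to $n_1$.

*Part 3.* If $U$ is Clifford, then $O=\pm Q_1\otimes Q_2$ for Hermitian Pauli operators $Q_i$. Let $A_i$ be maximally mixed on a largest eigenspace of $Q_i$. These independent sources have min-entropy at least $n_i-1$, and $|\operatorname{Tr}[O\rho]|=1$. $\square$

## Appendix B: The circuit

We implement (8) for the decouplers of Sections 6 and 7. We use Clifford, Toffoli and controlled-$S^{\pm1}$ gates, all of which have exact Clifford+$T$ circuits without ancillas. Since $\Lambda\le n$, all string lengths below are $O(n)$.

**The change of basis.** Embed $\mathbb F_2^{2t}$ linearly in $\mathbb F_{2^r}$, and fix a basis $\vartheta_1,\dots,\vartheta_r$ of this field. Let $\Theta_u$ be the symmetric integer matrix with entries $\operatorname{tr}(u\vartheta_j\vartheta_{j'})\in\{0,1\}$. Put
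$$|e_{u,x}\rangle=2^{-r/2}\sum_{z\in\{0,1\}^r}\mathrm i^{\,z^T\Theta_uz}(-1)^{x\cdot z}|z\rangle .$$

For $u\ne u'$, the matrix $\Theta=\Theta_u-\Theta_{u'}$ is invertible modulo 2. Expand the squared overlap of $e_{u,x}$ and $e_{u',x'}$ as a sum over pairs $(z,z\oplus z')$. The sum over $z$ is $\sum_z(-1)^{z^T\Theta z'}$, which vanishes unless $z'=0$. The squared overlap is therefore $2^{-r}$, so the bases are mutually unbiased.

Let $J$ be the following circuit. First decode the Bell basis to $|u\rangle$. Then undo the phase $\mathrm i^{z^T\Theta_uz}$ on $G_1''$ and $G_2''$. This takes $S^\dagger$ and controlled-$\mathsf Z$ gates, each conditioned on a parity of the bits of $u$, which is computed in place and then uncomputed. Finally apply Hadamard gates to $G_1''G_2''$.

Up to a phase, $J$ maps the vector (5) to $|u,x,y\rangle$. Hence
$$U=J^\dagger\Big(\sum_{u,x,y}|u,x,y\rangle\langle u,x,y|\otimes U^1_{f(x,y)}\otimes U^2_{f(x,y)}\Big)J .$$

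**The controlled part.** We have $\Gamma(P,WW')=\Gamma(P,W)\Gamma(P,W')$. So the middle factor is a fixed list of $O(n^2)$ two-qubit involutions $\Gamma(P,\mathsf X_j)$ and $\Gamma(P,\mathsf Z_j)$. Each is applied exactly when a certain bit $F(x,y)$ equals 1. This bit is a matrix entry from Lemma 12, evaluated on part of the seed $f(x,y)$.

Each $F$ has a formula over $\{\oplus,\wedge,1\}$ of depth $O(\log n)$, computable in polynomial time given the prime $p$. Indeed, $f$ uses a constant number of integer additions, multiplications and divisions with remainder, which have logarithmic depth [BCH86]. Exponentiation and multiplication in $\mathbb F_{2^w}$, for $w$ twice a power of 3, are in uniform $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ [HV06]. The trace is linear.

We evaluate $F$ without clean workspace by the method of Ben-Or and Cleve [BC92]. Let $z_1,z_2,z_3$ be three of the qubits holding $u$, on which $F$ does not depend. By induction on the depth, a formula of depth $h$ can be added to any one of them with $O(4^h)$ gates, leaving the other two unchanged. Leaves and sums are immediate. To add a product $F'F''$ to $z_1$, perform the following sequence twice:
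$$z_1\mathrel{+}=z_2z_3,\qquad z_2\mathrel{+}=F',\qquad z_1\mathrel{+}=z_2z_3,\qquad z_3\mathrel{+}=F''.$$
This restores $z_2$ and $z_3$, and adds to $z_1$ the value
$$z_2z_3+(z_2+F')z_3+(z_2+F')(z_3+F'')+z_2(z_3+F'')=F'F''.$$

To apply an involution $\Gamma$ conditioned on $F$, perform the following twice: apply $\Gamma$ controlled by $z_1$, and then add $F$ to $z_1$. The net effect is $\Gamma^{z_1+F}\Gamma^{z_1}=\Gamma^F$, and $z_1$ is restored. Each controlled $\Gamma$ is a Toffoli gate conjugated by Hadamard gates. The whole circuit has size $\mathrm{poly}(n)$ and acts only on the source qubits. $\square$
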